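# When Can a Decision Tree Memorize Domain Invariance?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Constrained Random Forest enforces domain invariance and domain stability through penalties computed on the training sample. Trees can fit arbitrary labels, so one might expect them to fit these constraints by chance as well. We show that the answer depends on $d=|\mathcal Y|(|\mathcal Z|-1)$, where $|\mathcal Y|$ and $|\mathcal Z|$ count the classes and training domains. For $d\ge3$, under overlap and density conditions, a small empirical penalty forces a small population penalty, with no restriction on depth, leaf size or number of leaves. With randomly assigned domains, the penalty acts as cost-complexity pruning and yields near-minimax rates. For two classes and two domains, in contrast, polylogarithmically many noise features let a tree interpolate the labels while satisfying both empirical constraints exactly. The threshold is the one between recurrent and transient random walks.

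## 1 INTRODUCTION

Invariance-based methods look for predictors whose relation to the response is the same in every domain [Peters et al., 2016]. Lingjærde et al. [2026] bring this idea to trees by adding two plug-in penalties to the leaf entropy. One measures dependence between class and domain within leaves. The other measures dependence between leaf and domain, and stops a tree from becoming trivially invariant by separating the domains. Their identifiability theory concerns feature subsets at the population level, whereas their method searches over trees on a finite sample. This raises a question: *can a tree satisfy both constraints merely by memorizing the sample?*

Work on other model classes suggests that it can. Invariance penalties lose their effect when deep networks overfit [Lin et al., 2022], and interpolation can preclude invariance in linear models [Wald et al., 2023]. Existing guarantees for trees therefore control complexity separately, by limiting the number of cells [Lugosi and Nobel, 1996], requiring large leaves [Wager and Walther, 2015], or penalizing the number of leaves [Xu et al., 2026]. Closest in aim, Jovanović et al. [2023] certify that the leaf index reveals little about a group label, using held-out data. We know of no such guarantee that is computed from the training sample and remains informative without a bound on tree size.

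We give such a guarantee and show where it fails. First, with at least three domains or three classes, the constraints control complexity themselves (Theorem 1). The usual bound on the population penalty contains the number of leaves and is vacuous for fully grown trees; we eliminate that term. Second, when the domain labels are uninformative, the empirical penalty equals the number of leaves per observation up to subpolynomial factors, simultaneously for all but the smallest trees (Theorem 2). Finally, both conclusions fail for two classes and two domains (Theorem 3).

## 2 PROBLEM STATEMENT

Let $(X_i,Y_i,Z_i)$, $i\le n$, be independent draws from the training distribution $P$. The features $X\in[0,1]^p$ have law $\mu$. The class $Y\in\mathcal Y$ and domain $Z\in\mathcal Z$ each take finitely many values, and at least two. Logarithms are natural, $n\ge8$, and
$$d=|\mathcal Y|(|\mathcal Z|-1),\qquad L=p\log n.$$

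A *tree* $\mathcal T$ is built from splits $x_j\le t$ and has at least one sample point in each leaf. We write $|\mathcal T|$ for its number of leaves, $h_{\mathcal T}=h_{\mathcal T}(X)$ for the leaf index, and $|A|$ for the number of sample points in a set $A$. A tree is *regular* if each child receives at least $1/16$ of its parent's points. Regular trees can still interpolate, since median splits isolate all distinct points.

### 2.1 THE EXCESS PENALTY

With hats denoting plug-in estimates of entropy and mutual information, the objective of Lingjærde et al. [2026] is
$$\mathcal L(\mathcal T)=\hat H(Y\mid h_{\mathcal T})+\lambda_1\hat I(Y;Z\mid h_{\mathcal T})-\lambda_2\hat H(Z\mid h_{\mathcal T}).$$

**Definition 1** (Excess penalty). *Let $J(\mathcal T)=I(Z;h_{\mathcal T}\mid Y)$ under $P$, and let $\hat J(\mathcal T)$ be its plug-in estimate.*

This is the separation criterion of Federici et al. [2021]. By the chain rule,
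$$I(Y;Z\mid h_{\mathcal T})+I(Z;h_{\mathcal T})=I(Y;Z)+J(\mathcal T).$$
Thus $J$ is the total violation of the two constraints, less the part that no tree can avoid. The same identity for the sample gives
$$\mathcal L(\mathcal T)-\mathcal L(\text{root})=-\hat I(Y;h_{\mathcal T})+\lambda_1\hat J(\mathcal T)+(\lambda_2-\lambda_1)\hat I(Z;h_{\mathcal T}).\tag{1}$$
We ask whether small $\hat J$ implies small $J$.

**Assumption 1** (Overlap). *$P(Y=y,Z=z\mid X)\ge1/\kappa$ for all $y,z$.*

**Assumption 2** (Density). *$\mu$ has a density with values in $[1/\kappa,\kappa]$.*

Fix any $a>0$. "With high probability" means with probability at least $1-Cn^{-a}$. The constants $C,c>0$ may change from line to line and depend only on $|\mathcal Y|,|\mathcal Z|,\kappa,a$.

If $(Y,Z)$ is uniform, a *stratified* sample has equal counts in all class–domain cells. It is an independent sample conditioned on an event of probability at least $(n+1)^{-|\mathcal Y||\mathcal Z|}$. Since $a$ is arbitrary, our high-probability bounds hold for stratified samples too.

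### 2.2 THE RANDOM WALK VIEW

Let $N_{yz}(A)$ and $N_y(A)$ be the label counts in $A$, and let $\hat\pi_{z|y}$ be the domain frequencies within class $y$ in the whole sample (uniform if the class is absent). The *imbalance* of $A$ is the array
$$S_{yz}(A)=N_{yz}(A)-\hat\pi_{z|y}N_y(A).$$
It is additive over disjoint sets, and its Euclidean norm satisfies $\|S(A)\|\le2|A|$. Put $\chi(A)=\|S(A)\|^2/|A|$, with $\chi(A)=0$ if $|A|=0$. Pinsker's inequality gives
$$\sum_{A\text{ leaf of }\mathcal T}\chi(A)\le2n\hat J(\mathcal T).\tag{2}$$

The rows of $S$ sum to zero, so $S$ lies in a space of dimension $d$. As a threshold sweeps through a node, the imbalance of the left child traces a random walk in this space. A split with no penalty requires a return to the origin. Such returns persist in the plane and die out in higher dimensions [Pólya, 1921]. The difficulty is that a tree chooses among exponentially many dependent walks, and needs only approximate returns.

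## 3 AT LEAST THREE DOMAINS OR CLASSES

### 3.1 ARBITRARY DOMAIN SHIFTS

**Theorem 1** (The constraints generalize). *Let $d\ge3$ and let Assumption 1 hold. With high probability, every regular tree satisfies*
$$\max\Big\{J(\mathcal T),\frac{|\mathcal T|}{n}\Big\}\le Q\Big(\hat J(\mathcal T)^{d/(d+2)}+\frac1n\Big)$$
*with $Q=L^C$. If Assumption 2 also holds, the same is true for every tree, with $Q=L^{Cp}$.*

*Proof.* A counting inequality handles trees with enough large leaves. We then rebuild an arbitrary tree to have this property. See Sections A.1–A.3. □

For fixed $p$, a tree with $\hat J=0$ therefore has only polylogarithmically many leaves. Its population excess penalty is at most $1/n$ up to logarithmic factors.

**Corollary 1** (No pruning is needed). *Let $0<\lambda_1\le\lambda_2$. With high probability, consider any tree covered by Theorem 1 with $\mathcal L(\mathcal T)\le\mathcal L(\mathrm{root})$. Both $J(\mathcal T)$ and the squared difference between its training and population error rates are at most*
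$$CLQ\big(\lambda_1^{-d/(d+2)}+n^{-1}\big).$$

*Proof.* Equation (1) gives $\hat J\le\log|\mathcal Y|/\lambda_1$. Apply Theorem 1, and then (6) below, since Hellinger distance bounds total variation. □

The corollary covers global minimizers, and also greedy trees whose splits each lower the objective.

**Remark 1 - Noiseless Labels** Suppose only that $P(Z=z\mid X,Y)\ge1/\kappa$. Then Theorem 1 holds with $d$ replaced by $|\mathcal Z|-1$, so four domains suffice. The only change is in Lemma 2, where we also condition on the classes and use the row of $S(A)$ belonging to the largest class in $A$.

### 3.2 UNINFORMATIVE DOMAIN LABELS

Now suppose $Z\perp X\mid Y$, as when domain labels are assigned at random. Then $J=0$ for every tree, and the empirical penalty is pure noise. Even so, no tree can make it much smaller than its typical value.

**Theorem 2** (The penalty counts leaves). *Let $d\ge3$, let Assumptions 1 and 2 hold, and let $Z\perp X\mid Y$. Suppose $p\le(\log n)^b$, and allow the constants to depend on $b$. With high probability, every tree satisfies*
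$$\frac{|\mathcal T|}{\Lambda}-1\le n\hat J(\mathcal T)\le\Lambda|\mathcal T|,\qquad\Lambda=e^{C\sqrt{\log n\,\log\log n}}=n^{o(1)}.$$

*Proof.* We find a dominant leaf size, round all splits to a slightly finer resolution, and count the rounded trees. See Section A.4. □

For $\lambda_1=\lambda_2$, the objective thus behaves like the cost-complexity criterion of Breiman et al. [1984]. Let $\eta(x)$ be the conditional law of $Y$, and write $\mathrm{He}^2(u,v)=\sum_i(\sqrt{u_i}-\sqrt{v_i})^2$.

**Corollary 2** (Random domains prune near-optimally). *In Theorem 2, fix $p$ and take $\lambda_1=\lambda_2=\Lambda^2$. Let $\hat\eta$ be given by the leaf frequencies of a minimizer of $\mathcal L$ over all trees. For each fixed recursive partition $\mathcal T_0$, with high probability,*
$$\int\mathrm{He}^2(\hat\eta,\eta)\,d\mu\le2I(Y;X\mid h_{\mathcal T_0})+C\Lambda^3|\mathcal T_0|/n.$$
*If $\eta$ is $\alpha$-Hölder with $0<\alpha\le1$, the left side is at most $n^{-2\alpha/(2\alpha+p)+o(1)}$.*

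*Proof.* See Section A.5. □

The exponent is minimax [Yang, 1999], and the estimator does not use $\alpha$. Explicit size penalties give sharper factors than $\Lambda^3$ [Xu et al., 2026], but here no size penalty is present. Random labels also measure complexity in Rademacher penalization [Koltchinskii, 2001], through a supremum over a model class. Here they are evaluated on a single tree, which is chosen after seeing them and in order to make the penalty small.

**Remark 2 - A Placebo Baseline** The constraints regularize even when the domains mean nothing. An improvement over an unpruned learner therefore need not come from invariance. Refitting with domain labels permuted within classes is a natural control.

## 4 TWO DOMAINS AND TWO CLASSES

The remaining case is $d=2$. Call a feature *noise* if it is uniform on $[0,1]$ and independent of all other variables.

**Theorem 3** (The constraints can be memorized). *Let $(Y,Z)$ be uniform on $\{0,1\}^2$ and let the sample be stratified. Suppose that $p\le n$ and that at least $C\log^3n$ features are noise.*

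1. *With high probability, some regular tree that uses only noise features has zero training error and $\hat J=0$. It minimizes $\mathcal L$ for all $\lambda_1,\lambda_2\ge0$, and its population accuracy is $1/2$.*
2. *Let $\lambda_1=\lambda_2\ge4n^2$. With high probability, making regular splits that lower $\mathcal L$, until none is left, always ends with zero training error and $\hat J=0$.*
3. *There are such distributions, satisfying Assumptions 1 and 2 with $\kappa=8$ and $p=O(\log^3n)$, for which with probability $1-o(1)$ some regular tree has $\hat J=0$ and $J\ge c$.*

*Proof.* Each unused noise feature offers an exactly balanced regular split with probability at least $c/\log n$. See Section A.6. □

Part 1 shows that Theorem 2 fails for $d=2$, and part 3 does the same for the bound on regular trees in Theorem 1. Part 2 shows that greedy growth overfits too, however large the penalties. For $d\ge3$, Theorem 1 allows a regular tree with $\hat J=0$ and linearly many leaves only when $p\ge n^c$.

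**Remark 3 - Scope** All experiments of Lingjærde et al. [2026] have $d=2$. They also use minimum leaf sizes and an improvement threshold. Theorem 3 does not say that their fitted forests overfit. It shows that the constraints alone cannot replace those safeguards.

## 5 CONCLUSION

Whether a tree can memorize domain invariance and stability is governed by the dimension of a random walk. From dimension three, the empirical constraints bound the size of the tree and hence generalize. In dimension two, a few noise features make them compatible with interpolation.

Our bounds concern the passage from the sample to the training population; transfer to unseen domains needs causal assumptions in addition. The constants are not tuned for practical sample sizes, and we do not treat bootstrap resampling. We leave open the best exponent in Theorem 1, whether $L^{Cp}$ can be replaced by $L^C$ for all trees, and whether memorization at $d=2$ is possible with a fixed number of features.

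# Supplementary Material

## A PROOFS AND DERIVATIONS

A *box* is a product of intervals, possibly empty. To *delete* a leaf is to replace its parent by the subtree of its sibling. The remaining leaves are still boxes, and only the points of the deleted leaf change leaves.

### A.1 UNIFORM BOUNDS AND A COUNTING INEQUALITY

**Lemma 1.** *With high probability, for all boxes $R$ and all $y,z$,*
$$\Big|\sqrt{N_{yz}(R)}-\sqrt{nP(R,y,z)}\Big|\le C\sqrt L,\qquad\Big|\sqrt{|R|}-\sqrt{n\mu(R)}\Big|\le C\sqrt L.\tag{3}$$
*If $Z\perp X\mid Y$, then also, for every difference $E$ of two boxes,*
$$|S_{yz}(E)|\le C\sqrt{L\,N_y(E)}.\tag{4}$$

*Proof.* We use the relative deviation bound [Boucheron et al., 2005, Theorem 5.1]. Suppose a class of sets cuts at most $s$ subsets out of any $2n$ points. Then, with probability at least $1-2\delta$, both $(P-P_n)/\sqrt P$ and $(P_n-P)/\sqrt{P_n}$ are at most $2\sqrt{\log(4s/\delta)/n}$ on the class. Taking $s\le C(2n+1)^{2p}$ gives (3).

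For (4), condition on the features and classes. The sets $E$ cut out at most $(n+1)^{4p}$ subsets. Hoeffding's inequality and a union bound give $|N_{yz}(E)-P(z|y)N_y(E)|\le C\sqrt{LN_y(E)}$. Applied to the whole sample, this gives $|\hat\pi_{z|y}-P(z|y)|\le C\sqrt{L/N_y([0,1]^p)}$. Combining the two bounds proves (4). □

For an integer $1\le r\le n$ and a set with $|A|\ge1$, define
$$\phi_r(A)=\log\frac{r\,|A|^{d/2-1}}{(1+\|S(A)\|)^d}.$$
Note that $|\phi_r(A)|\le C\log n$. An *$r$-tree* is a tree in which all leaves, except possibly the rightmost, contain a multiple of $r$ points.

**Lemma 2** (Counting inequality). *Under Assumption 1, with high probability, for every $r$ and every $r$-tree,*
$$\sum_{A\text{ leaf of }\mathcal T}\phi_r(A)\le C(|\mathcal T|\log L+\log n).$$

*Proof.* There are at most $n^C$ possible values of $(r,\hat\pi)$. Fix one, use it in the definition of $S$, and condition on the features.

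First fix a set $A$. By Assumption 1, each label pair can be generated by drawing it uniformly from $\mathcal Y\times\mathcal Z$ with probability $|\mathcal Y||\mathcal Z|/\kappa$, and from a residual law otherwise. Except with probability $Ce^{-c|A|}$, every class has at least $c|A|$ uniformly drawn points in $A$.

Condition on everything except the domains of these points. The rows of $S(A)$ are now independent shifted uniform multinomial vectors. So $S(A)$ lies in a translate of a fixed $d$-dimensional lattice, and each value has probability at most $C|A|^{-d/2}$. Summing $(1+\|v\|)^{-d}$ over lattice points with $\|v\|\le2n$ gives at most $C\log n$. Hence
$$\mathbb E(1+\|S(A)\|)^{-d}\le C|A|^{-d/2}\log n,\qquad\mathbb E\,e^{\phi_r(A)}\le C\frac{r\log n}{|A|}.$$

The sample partition of a tree with $M$ leaves is determined by its shape, its split features, and the sizes of its first $M-1$ leaves. Indeed, these data specify how many points go left at each node. There are at most $(4p)^{M-1}$ choices of shape and features. Labels in different leaves are independent, and $\sum_{k\le n/r}r/(kr)\le C\log n$.

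Let $\Pi$ be the product of $e^{\phi_r(A)}$ over the first $M-1$ leaves. Summed over all descriptions of $r$-trees with $M$ leaves, $\Pi$ has expectation at most $(C'L^2)^{M-1}$. So the sum of $(2C'L^2)^{1-M}\Pi$ over all $M$ and all descriptions has expectation at most 2.

By Markov's inequality and a union bound over $(r,\hat\pi)$, with high probability every term is at most $n^C$. Take logarithms and add the rightmost leaf. □

### A.2 REBUILDING A TREE WITH MANY SMALL LEAVES

Lemma 2 is informative only for large leaves. Pruning does not always produce these, because a tree may shave many tiny leaves off a large node. We merge such leaves face by face.

**Lemma 3.** *Let Assumption 2 and (3) hold. Let $\ell\ge L$ be an integer, and put $B=2p\ell$ and $D=C_0B^2$ for a sufficiently large constant $C_0$. If $n\ge D$, then for every tree $\mathcal T$ there are a tree $\mathcal T'$ and numbers $\chi_A\ge0$, indexed by its leaves, such that:*

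*(a) $|\mathcal T|\le D|\mathcal T'|$;*

*(b) at least a fraction $\theta=1/(5p)$ of the leaves of $\mathcal T'$ have $\ell$ or more points;*

*(c) $\sum_A\chi_A\le2n\hat J(\mathcal T)$, and $1+\|S(A)\|\le CL^2\big(1+\sqrt{\chi_A|A|}\big)$ for each leaf $A$.*

*Proof.* **Pruning.** Turn each topmost node with fewer than $D$ points into a leaf. By Cauchy–Schwarz, $\chi$ is subadditive over disjoint sets, so the sum in (2) does not increase.

Call a leaf *small* if it has fewer than $B$ points, and let $k\ge1$ be the number of other leaves. Internal nodes have at least $D\ge2B$ points, so each has at most one small leaf as a child. The nodes that have one form at most $2k-1$ maximal downward paths, since deleting the small leaves leaves a tree with $2k-1$ nodes.

Divide each path into consecutive *runs* from the top, ending a run once its small leaves hold at least $B$ points in total. Call such a run *complete*. Every run removes fewer than $2B$ points, and only the last run of a path can be incomplete.

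**Replacing a run.** A run leads from a box $R$ to a box $R'\subset R$. For each of the $2p$ faces $f$ of $R'$, let $U_f$ be the part of $R$ beyond that face. Replace the run by one split per face, in a fixed order. The new leaves are
$$A_f=U_f\setminus\bigcup_{g<f}U_g.$$
Do this for all runs, and then delete the leaves without sample points. This defines $\mathcal T'$.

Each leaf of $\mathcal T'$ either has the same points as a leaf of $\mathcal T$, or has fewer than $D$ points. Choosing one sample point from each leaf of $\mathcal T$ proves (a).

If there are $u$ complete runs, then $|\mathcal T'|\le k+2p(u+2k)\le5p(k+u)$. Each complete run produces a leaf with at least $B/(2p)=\ell$ points. Together with the $k$ retained leaves, this proves (b).

**Comparing imbalances.** Let $V_f$ be the union of the small leaves that the run cut off in the direction of face $f$. The sets $V_f\subseteq U_f$ partition $R\setminus R'$. Hence both $V_f$ and $A_f$ lie between $U_f\setminus\bigcup_{g\ne f}U_g$ and $U_f$.

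Opposite faces give disjoint sets $U_f$. For faces in different coordinates,
$$\mathrm{vol}(U_f\cap U_g)\,\mathrm{vol}(R)=\mathrm{vol}(U_f)\,\mathrm{vol}(U_g).$$
By (3), $n\mu(U_f)\le CB$, and $n\mu(R)\ge B^2$ when $C_0$ is large. Assumption 2 now gives
$$n\mu(U_f\cap U_g)\le\kappa^4\frac{n\mu(U_f)\,n\mu(U_g)}{n\mu(R)}\le C.$$
Using (3) again, $|U_f\cap U_g|\le CL$. Therefore $|A_f\triangle V_f|\le CpL\le CL^2$.

Set $\chi_{A_f}=\chi(V_f)$. If $|A_f|\ge1$, then $|V_f|\le CL^2|A_f|$ and $\|S(A_f)\|\le\sqrt{\chi_{A_f}|V_f|}+CL^2$. For retained leaves set $\chi_A=\chi(A)$. Subadditivity and (2) complete the proof of (c). □

### A.3 PROOF FOR THEOREM 1

**Size.** Take $\theta=1$ for regular trees and $\theta=1/(5p)$ for general trees. Let $\ell=\lceil L^{C_1/\theta}\rceil$, where $C_1$ is a large constant.

For general trees, use Lemma 3. For regular trees, put $D=16\ell$ and perform only its pruning step. Every leaf then has at least $\ell$ points, so (a)–(c) hold with $\chi_A=\chi(A)$. In both cases we may assume $n\ge D$, since otherwise $|\mathcal T|\le D\le Q$.

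Write $M=|\mathcal T'|$ and $G=\sum_A\chi_A$. By (c),
$$e^{-\phi_1(A)}\le CL^{2d}\big(|A|^{1-d/2}+|A|\chi_A^{d/2}\big).$$
Since $d\ge3$, it follows that
$$\phi_1(A)\ge\tfrac12\mathbf 1\{|A|\ge\ell\}\log\ell-C\log L-\log\big(1+\ell^{1/2}|A|\chi_A^{d/2}\big).\tag{5}$$

Suppose that $\ell^{1/2}(n/M)(G/M)^{d/2}\le1$. Put $u_A=M|A|/n$ and $v_A=M\chi_A/G$, with $v_A=0$ if $G=0$. The last logarithm in (5) is at most $\log(1+u_Av_A^{d/2})\le u_A+dv_A/2$, and these bounds sum to at most $CM$. Lemma 2 and (b) yield
$$\tfrac12C_1M\log L\le C(M\log L+\log n),$$
where $C$ does not depend on $C_1$. For large $C_1$, this forces $M\le C\log n$.

If the supposition fails, rearranging it gives $M\le\ell\,n(G/n)^{d/(d+2)}$. In both cases, (a) and $G\le2n\hat J(\mathcal T)$ give the stated bound on $|\mathcal T|$.

**Population penalty.** Let $P$ and $\hat P$ now denote the population and empirical laws of $(h_{\mathcal T},Y,Z)$. Summing the square of (3) over leaves and labels gives
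$$\mathrm{He}^2(P,\hat P)\le CL|\mathcal T|/n.\tag{6}$$
Put $P^\circ(t,y,z)=P(t,y)P(z|y)$, and define $\hat P^\circ$ likewise. Then $J=\mathrm{KL}(P\|P^\circ)$ and $P/P^\circ\le\kappa$, so $J\le C\,\mathrm{He}^2(P,P^\circ)$. Also $\mathrm{He}^2(\hat P,\hat P^\circ)\le\hat J$.

Changing the first factor of $P^\circ$ to its empirical version moves it by at most $\mathrm{He}(P,\hat P)$. Changing the second moves it by at most $2\,\mathrm{He}(P,\hat P)$. For the latter, apply
$$\|v\|\,\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|\le2\|u-v\|$$
to $u=\sqrt{\hat P(y,\cdot)}$ and $v=\sqrt{P(y,\cdot)}$. The triangle inequality now gives
$$J\le C\big(\hat J+L|\mathcal T|/n\big).$$
Insert the size bound and use $\hat J\le\log|\mathcal Z|$. □

### A.4 PROOF FOR THEOREM 2

We may assume that $n$ is large, so that $\hat\pi_{z|y}\ge c$ by (3). Bounding Kullback–Leibler divergence by chi-square divergence and using (4),
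$$n\hat J\le\sum_{A,y,z:\,N_y(A)>0}\frac{S_{yz}(A)^2}{\hat\pi_{z|y}N_y(A)}\le CL|\mathcal T|.$$
It remains to prove the lower bound.

**Choosing a scale.** Put
$$\gamma=\sqrt{\log L/\log n},\qquad W=e^{1/\gamma},\qquad\ell=\lceil(5ep)^{1/\gamma}\rceil.$$
Then $1/L\le\gamma\le1/2$ and $\gamma\log L\to0$, so $\ell\ge L$. Each of $\ell$, $D$, $n^\gamma$ and $L^{3/\gamma}$ is at most $e^{C\sqrt{\log n\log L}}$. In particular $n\ge D$, and Lemma 3 provides $\mathcal T'$. Let $G=\sum_A\chi_A$.

Let $F(u)$ count the leaves of $\mathcal T'$ with at least $u$ points. Choose an integer $t\in[1,n]$ maximizing $t^\gamma F(t)$, and put $m=F(t)$. Comparing with $u=1$ gives $|\mathcal T'|\le n^\gamma m$. Comparing with $u=\ell$ and using (b) gives $t^\gamma\ge\ell^\gamma/(5p)\ge e$, so $t\ge W$.

Set $r=\lceil t/W\rceil$. Then $W/2\le t/r\le W$, and maximality gives
$$F(vr)\le e\,m\,v^{-\gamma}\qquad\text{for all }v>0.$$
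Let $\mathcal K$ be the set of leaves with at least $r$ points. Summing and integrating this tail bound,
$$|\mathcal K|\le em,\qquad\sum_{A\notin\mathcal K}|A|\le\sum_{u=1}^rF(u)\le2emr,\qquad\sum_{A\in\mathcal K}(|A|/r)^{\gamma/2}\le2em.\tag{7}$$

**Rounding.** Delete all leaves outside $\mathcal K$. Then, from the root downward, lower each threshold just enough that its left child receives a multiple of $r$ points. This is possible because feature values are almost surely distinct. It reroutes fewer than $r$ points per node.

Each $A\in\mathcal K$ becomes a box $\tilde A$. All these boxes except the rightmost contain a multiple of $r$ points. At most $3emr$ points have changed leaves, so the numbers $\Delta_A=|A\triangle\tilde A|$ satisfy $\sum_A\Delta_A\le6emr$.

By (c) and (4),
$$1+\|S(\tilde A)\|\le CL^2\sqrt{r\,(1+\chi_A|A|/r)(1+\Delta_A/r)}.$$
If $|\tilde A|\ge r$, then $|A|\le|\tilde A|(1+\Delta_A/r)$. Since $d\ge3$ and $|A|\ge r$, we obtain
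$$\phi_r(\tilde A)\ge\tfrac12\log\frac{|A|}r-d\,\frac{\Delta_A}r-C\log L-\frac d2\log\Big(1+\frac{\chi_A|A|}r\Big).\tag{8}$$
If $|\tilde A|=0$, then $\Delta_A=|A|$ and the right side of (8) is negative. At most one box has $0<|\tilde A|<r$, and for it (8) holds up to $C\log n$.

Delete the boxes without sample points and apply Lemma 2 to the resulting $r$-tree. Since $m$ leaves in $\mathcal K$ have $|A|/r\ge W/2$, summing (8) gives
$$m\log\frac W2\le C(m\log L+\log n)+d\sum_{A\in\mathcal K}\log\Big(1+\frac{\chi_A|A|}r\Big).\tag{9}$$

**Bounding $m$.** Suppose that $G\le L^{-3/\gamma}m$. Let $\beta=\gamma/3$, so that $\beta/(1-\beta)\le\gamma/2$. By $\log(1+x)\le x^\beta/\beta$, Hölder's inequality and (7), the sum in (9) is at most
$$\beta^{-1}G^\beta(2em)^{1-\beta}\le\frac{6em}{\gamma L}\le6em.$$
As $\log W/\log L\to\infty$, inequality (9) forces $m\le C\log n$. So in all cases $m\le C\log n+L^{3/\gamma}G$, and
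$$|\mathcal T|\le Dn^\gamma m\le\Lambda\big(1+n\hat J(\mathcal T)\big).\qquad\square$$

### A.5 PROOF FOR COROLLARY 2

Let $\hat{\mathcal T}$ be the minimizer. Compare it with $\mathcal T_0$, after deleting any leaves without sample points. By (1) and Theorem 2,
$$n\hat H(Y\mid h_{\hat{\mathcal T}})+\Lambda|\hat{\mathcal T}|\le n\hat H(Y\mid h_{\mathcal T_0})+2\Lambda^3|\mathcal T_0|.\tag{10}$$

The rest is the argument of Barron and Cover [1991]. Take a grid of mesh $\delta=1/\lceil n^{a+3}\rceil$. With high probability, the sample values of each feature are more than $\delta$ apart. Each threshold can then be moved to an adjacent grid point without changing the sample partition. This changes the predictor on a set of measure at most $\kappa n\delta\le\kappa/n$.

There are at most $n^{CM}$ predictors $q$ with $M$ leaves, grid thresholds, and leaf frequencies with denominator at most $n$. For each fixed $q$,
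$$\mathbb E\prod_i\sqrt{\frac{q(Y_i|X_i)}{\eta(Y_i|X_i)}}\le\exp\Big(-\frac n2\int\mathrm{He}^2(q,\eta)\,d\mu\Big).$$
Markov's inequality and a union bound therefore give, with high probability,
$$n\int\mathrm{He}^2(\hat\eta,\eta)\,d\mu\le\sum_i\log\eta(Y_i|X_i)+n\hat H(Y\mid h_{\hat{\mathcal T}})+C|\hat{\mathcal T}|\log n.\tag{11}$$

Let $\eta_0$ be the conditional law of $Y$ given $h_{\mathcal T_0}$. Then $n\hat H(Y\mid h_{\mathcal T_0})\le-\sum_i\log\eta_0(Y_i|X_i)$. Since $\eta/\eta_0\in[1/\kappa,\kappa]$, the variable $\log(\eta/\eta_0)$ is bounded, and its second moment is at most $C$ times its mean $I(Y;X\mid h_{\mathcal T_0})$. Bernstein's inequality bounds its sample sum by $2nI(Y;X\mid h_{\mathcal T_0})+C\log n$. Combining this with (10), (11) and $\Lambda\ge C\log n$ proves the first claim.

For the second, let $\mathcal T_0$ be a uniform grid of $k^p$ cells. Then $I(Y;X\mid h_{\mathcal T_0})=O(k^{-2\alpha})$. Choose $k=\lceil n^{1/(2\alpha+p)}\rceil$. □

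### A.6 PROOF FOR THEOREM 3

A *pair* consists of two points with the same class and different domains. A set is *balanced* if it is a disjoint union of pairs. Since $\hat\pi_{z|y}=1/2$, we have $\hat J=0$ exactly when all leaves are balanced.

A *good cut* divides an ordered balanced set into a balanced prefix and a balanced suffix, each with at least $1/8$ of the points. If both classes are present, we also require the two parts to have different class proportions. The next lemma adapts the classical first-entrance estimate for planar walks [see Erdős and Taylor, 1960].

**Lemma 4.** *A uniformly random ordering of a balanced set of $s\ge2$ pairs has a good cut with probability at least $c/\log s$.*

*Proof.* If $s<8$, the first two points form a pair with probability at least $1/13$, and this gives a good cut.

In general, let the classes have $s_0\ge s_1$ pairs, and put $\rho=\sqrt{s/(1+s_1)}\ge1$. For $1\le t<s$, let $\tau=\min(t,s-t)$. The first $2t$ points are balanced, with $j$ pairs from the smaller class, with probability $w_tq_t(j)^2$, where
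$$w_t=\frac{\binom st^2}{\binom{2s}{2t}}\asymp\tau^{-1/2},\qquad q_t(j)=\frac{\binom{s_0}{t-j}\binom{s_1}j}{\binom st}.$$
The law $q_t$ is hypergeometric, with mean and variance
$$\nu_t=\frac{ts_1}s,\qquad\sigma_t^2=\nu_t\,\frac{s_0}s\,\frac{s-t}{s-1}\asymp\frac{\tau s_1}s.$$
Every hypergeometric law is that of a sum of independent Bernoulli variables [Vatutin and Mikhailov, 1982]. Hence $\max_jq_t(j)\le C(1+\sigma_t^2)^{-1/2}\le C\rho\tau^{-1/2}$. Summing over $j$ and $t$,
$$\mathbb E\,\#\{\text{nonempty balanced proper prefixes}\}\le C\rho\log s.\tag{12}$$

Now let $s\ge8$. Let $V$ count the balanced prefixes with $s/8\le t\le s/4$ and, if $s_1>0$, with $j<\nu_t$. Each gives a good cut.

The permitted values of $j$ have $q_t$-mass at least $1/36$. If $\nu_t\le1/2$, this follows from $q_t(0)\ge1/2$. Otherwise $\sigma_t^2\ge3/16$, and the centered variable $\xi=j-\nu_t$ satisfies $\mathbb E\xi^4\le3\sigma_t^4+\sigma_t^2\le9\sigma_t^4$. Hölder's inequality gives $\mathbb E\xi_-=\frac12\mathbb E|\xi|\ge\sigma_t/6$, and Cauchy–Schwarz gives $\Pr(\xi<0)\ge1/36$.

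By Chebyshev's inequality, at least half of this mass lies on at most $1+18\sigma_t$ values. So the permitted values satisfy $\sum_jq_t(j)^2\ge c(1+s_1)^{-1/2}$. Summing over $t$ gives $\mathbb EV\ge c\rho$.

Condition on the first prefix counted by $V$. The remainder is a uniformly ordered balanced set with at least $s_1/2$ pairs in each class, so its value of $\rho$ is at most $\sqrt2\rho$. By (12), $\mathbb E[V\mid V>0]\le C\rho\log s$. Dividing gives $\Pr(V>0)\ge c/\log s$. □

**Good cuts exist at every node.** Condition on the labels and the features that are not noise. Regular trees have depth at most $16\log n$. The sample points of a node are determined by listing the feature, side and number of points at each step of its path. There are at most $e^{C'\log^2n}$ such lists.

For a fixed list, the noise features absent from it order the node independently and uniformly. If there are $p_0$ noise features and the node is balanced with at least four points, Lemma 4 bounds the probability that none gives a good cut by
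$$\exp\{-c(p_0-16\log n)/\log n\}.$$
Take $p_0\ge C\log^3n$ with $C$ large, and apply a union bound. With high probability, every balanced node with at least four points, in every regular tree, has a good cut along a noise feature.

**Part 1.** Starting from the balanced root, repeatedly take the first good cut along the first noise feature that has one. The process ends with every leaf a pair. Then $\hat H(Y\mid h_{\mathcal T})=\hat I(Y;Z\mid h_{\mathcal T})=0$ and $\hat H(Z\mid h_{\mathcal T})=\log2$, so every term of $\mathcal L$ is minimal. On a fresh observation, the prediction is independent of the uniform label $Y$.

**Part 2.** An unbalanced leaf has $\|S\|^2\ge1/2$. By (2), it forces $\lambda_1\hat J\ge\lambda_1/(4n^2)>\log2$. By (1), a split creating such a leaf is never accepted. A balanced leaf containing both classes has a good cut, which keeps $\hat J=0$ and strictly lowers the class entropy. Growth therefore ends only when all leaves are pure.

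**Part 3.** Let $X_1$ be independent of $Y$ given $Z$. Give it density $3/2$ on $[0,1/2]$ and $1/2$ on $(1/2,1]$ when $Z=0$, and the reverse when $Z=1$. Let the other $\lceil C\log^3n\rceil$ features be noise. Both assumptions hold with $\kappa=8$.

Stop the construction of Part 1 at nodes with fewer than 16 pairs. Each leaf then has between 2 and 15 pairs, and the construction has not used $X_1$. Split a leaf at $X_1=1/2$ whenever this cuts off exactly one pair. The resulting tree is regular and has $\hat J=0$, while
$$J=I\big(Z;\mathbf 1\{X_1\le1/2\}\big)\sum_{A\text{ split}}\mu(A).$$

Given the labels and noise features, the leaves are split independently, each with probability at least $4^{-30}$. The sum therefore has conditional mean at least $4^{-30}$. Its conditional variance is at most $\max_A\mu(A)$, which is at most $CL/n$ by (3) applied to the noise features. Chebyshev's inequality gives $J\ge c$ with probability $1-o(1)$. □
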